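# The Momentum $1-k^{-1/3}$ Is Order-Optimal for Denoiser-Driven Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a kernel denoiser, PnP-FISTA and RED-APG are known to converge linearly for every momentum sequence $\alpha_k\to1$. We ask which sequence is best for inpainting a large image from randomly sampled pixels. For every nondecreasing sequence in $[0,1]$, we determine the per-pixel error up to constants in the exponent, uniformly in the iteration count $k$, the image size, and the guide image. On large images, the error is $\exp(-\Theta(k^{1/2}))$ both without momentum and with the FISTA momentum, whereas $\alpha_k=1-k^{-1/3}$ gives $\exp(-\Theta(k^{2/3}))$. For every guide that is independent of the mask, no Krylov method, including conjugate gradients, improves the exponent $2/3$.

## 1. Introduction

Plug-and-Play (PnP) and Regularization-by-Denoising (RED) regularize an inverse problem by calling a denoiser inside an iterative solver [14, 18]. For kernel denoisers, Sinha and Chaudhury [16] proved that the accelerated algorithms PnP-FISTA and RED-APG converge linearly whenever the momentum $\alpha_k$ tends to $1$. Their rate comes from a limiting operator, so it is the same for all such sequences. Yet in their experiment on random inpainting, the speed depends on the sequence, and some sequences are slower than using no momentum.

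This raises the question of how fast $\alpha_k$ should approach $1$. The answer depends on the holes in the mask. A hole of radius $r$ occurs with frequency $e^{-\Theta(r^2)}$, and the error inside it takes about $r^2$ plain iterations, or $r$ critically damped iterations, to halve. Balancing $r^2$ against $k/r$ suggests the damping $1-\alpha_k\approx1/r\approx k^{-1/3}$. We prove that this prediction is correct.

### 1.1. PnP and RED for inpainting

Let $\Omega=\{1,\dots,N\}^2$ be a grid of $n=N^2$ pixels. Each pixel is observed independently with probability $p\in(0,1)$. Let $O$ be the observed set, $M$ the diagonal projection onto $O$, and $f(x)=\frac12\|M(x-b)\|^2$ the loss. Given a linear denoiser $W$ and $y_1=x_0$, the algorithms are
$$
\begin{aligned}
\text{PnP-FISTA:}\quad &x_k=W\big(y_k-\gamma\nabla f(y_k)\big), && 0<\gamma<1,\\
\text{RED-APG:}\quad &x_k=\operatorname{prox}_{\gamma f}(W_\theta y_k), && \gamma>0,
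\end{aligned}
$$
where $W_\theta=\theta W+(1-\theta)I$ with $0<\theta\le1$, and $y_{k+1}=x_k+\alpha_k(x_k-x_{k-1})$. Both have the form $x_k=Py_k+s$, with
$$
P=W(I-\gamma M)\qquad\text{or}\qquad P=(I+\gamma M)^{-1}W_\theta. \tag{1.1}
$$
We denote the fixed point by $x^*$. As in [16], we track two consecutive iterates, and we measure their error per pixel:
$$
\mathcal E_k=\frac1n\left(\|x_k-x^*\|^2+\|x_{k-1}-x^*\|^2\right).
$$

### 1.2. Relation to prior work

Linear convergence with kernel denoisers was established in [1, 16, 17]. The quantitative bounds of Sinha et al. [17] are for PnP-ISTA and PnP-ADMM. They involve the spectral gap of $W$, which is $O(1/n)$ for a fixed search window. We will see that $1-\rho(P)$ has order $1/\log n$, and that even this quantity governs $\mathcal E_k$ only after the error has fallen to a negative power of $n$.

The slow modes in holes are known in physics as Lifshitz tails. For a convolutional denoiser without momentum, the law $\exp(-\Theta(\sqrt k))$ is essentially the trapping law of Donsker and Varadhan [8]. Lemma 3.2 below adapts the classical argument for such tails [15].

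Rules of the form $1-k^{-a}$ appear in Attouch and Cabot [2]. The distinction between overdamped and underdamped modes, and the possibility that FISTA is slower than ISTA, are discussed in [11, 19]. Average-case analysis [6, 12, 20] derives rates and optimal methods from an assumed spectral distribution. The rates in [6, 20] concern power laws, and [6] sets exponentially thin spectral edges aside as effectively strongly convex.

We make two contributions. Theorem 3.3 gives matching upper and lower bounds for every nondecreasing momentum, with a guide that may depend arbitrarily on the mask. Theorem 3.8 gives a lower bound for all Krylov methods.

Tail estimates do not suffice for the second result, because conjugate gradients can exploit gaps in the spectrum. We show that the binary mask on a box of radius $L$ can produce any prescribed eigenvalue near $1$ to accuracy $e^{-cL}$. The closest result we know is due to Damanik and Gorodetski [7], who realize an interval of ground state energies for one-dimensional Bernoulli potentials at small coupling. The lower bound on the density of states in [9] requires a potential with a density, and so does not apply to masks.

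### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $e_i$ for the coordinate vectors. For pixels, $|i|$ is the maximum norm, and $i\sim j$ means that $i$ and $j$ are horizontal or vertical neighbors. We set $Q_r=\{i\in\mathbb Z^2:|i|\le r\}$.

Positive constants $c,C$ may change from line to line. They depend only on $p$ and on the parameters $R,\kappa,\beta$ of Section 2. We write $a\asymp b$ if $ca\le b\le Ca$. We always assume that $n$ exceeds a constant of this kind.

### 1.4. Organization

Section 2 states and verifies our assumptions. Section 3 contains the proofs, and Section 4 compares specific momentum rules.

## 2. Background

We use only the following structure of $P$, for a fixed integer $R\ge1$ and a fixed $\kappa\in(0,1)$.

**Assumption 2.1.** We have $P=T^{-1}ST$ and $S=(D+V)^{-1/2}K(D+V)^{-1/2}$, where:

1. $K$ is symmetric positive semidefinite with entries in $[0,1]$, and $D=\operatorname{diag}(K\mathbf 1)$;
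2. $K_{ij}=0$ if $|i-j|>R$, and $K_{ij}\ge\kappa$ if $i\sim j$;
3. $V=\operatorname{diag}(v)M$ and $T$ is diagonal, with $v_i,T_{ii}\in[\kappa,1/\kappa]$.

The main example comes from nonlocal means (NLM). Its kernel is $\bar K_{ij}=\varphi(\zeta(i)-\zeta(j))\,h(i-j)$. Here $\varphi$ is a Gaussian, $\zeta(i)$ is a patch of the guide image, and $h$ is a separable hat function with support $Q_R$. We normalize $\varphi(0)=h(0)=1$ and put $\bar D=\operatorname{diag}(\bar K\mathbf 1)$.

The DSG-NLM denoiser is obtained by dividing $\bar D^{-1/2}\bar K\bar D^{-1/2}$ by its largest row sum and then increasing the diagonal to make it stochastic. Both this denoiser and $\bar K$ are symmetric positive semidefinite [18, Sec. IV].

**Proposition 2.2.** *Let $W$ be DSG-NLM. Then both operators in (1.1) satisfy Assumption 2.1, with a single $\kappa$ for all $n$ and all guides with values in $[0,1]$.*

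*Proof.* Patch distances are bounded, so $\bar K_{ij}$ is bounded below for $i\sim j$. The numbers $\bar D_{ii}$ lie in $[1,(2R+1)^2]$, and the largest row sum above is at most $(2R+1)^2$. Hence $W_{ij}\ge(2R+1)^{-4}\bar K_{ij}$.

For PnP-FISTA, take $K=W$, $v_i=\gamma/(1-\gamma)$, and $T=(I+V)^{-1/2}$. For RED-APG, take $K=W_\theta$, $v_i=\gamma$, and $T=(I+V)^{1/2}$. In both cases $D=I$. ∎

Under Assumption 2.1, $S$ is entrywise nonnegative and positive semidefinite. If $\phi=(D+V)^{1/2}u$, then $\|\phi\|\asymp\|u\|$ and
$$
\phi^\top(I-S)\phi=\frac12\sum_{i,j}K_{ij}(u_i-u_j)^2+\sum_{i\in O}v_iu_i^2\ \ge\ c\,\mathcal D_O(u), \tag{2.1}
$$
where
$$
\mathcal D_O(u)=\sum_{i\sim j}(u_i-u_j)^2+\sum_{i\in O}u_i^2 .
$$
Thus the eigenvalues of $S$ lie in $[0,1)$ whenever $O\ne\emptyset$.

A lower bound needs some condition on $x_0$, since we could have $x_0=x^*$. Fix $\beta\in(0,1)$. We call $x_0$ *one-sided* if all entries of $x^*-x_0$ lie in $[\beta,1]$, or all lie in $[-1,-\beta]$.

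**Proposition 2.3.** *In the setting of Proposition 2.2, suppose $O\neq\emptyset$ and the observed values lie in $[\beta,1]$. Then $x_0=0$ is one-sided.*

*Proof.* We have $s=GMb$ and $(I-P)\mathbf 1=GM\mathbf 1$, where $G=\gamma W$ or $G=\gamma(I+\gamma M)^{-1}$. Hence the nonnegative matrix $\sum_{t\ge0}P^tGM$ is stochastic. It maps $b$ to $x^*$, so each entry of $x^*$ is an average of observed values. ∎

## 3. Convergence Analysis

Let $\{\alpha_k\}_{k\ge1}\subset[0,1]$ be nondecreasing. Put $\alpha_0=0$ and $\delta_k=1-\alpha_k$. Then $x_k-x^*=q_k(P)(x_0-x^*)$, where $q_{-1}=q_0=1$ and
$$
q_{k+1}(\mu)=\mu\big(q_k(\mu)+\alpha_k(q_k(\mu)-q_{k-1}(\mu))\big).
$$
Our rates are expressed through
$$
\Lambda_k(\epsilon)=k\epsilon+\sum_{j=1}^k\min\Big\{\delta_j,\frac{\epsilon}{\delta_j}\Big\},\qquad
\Psi_k=\min_{1/\log n\le\epsilon\le1}\Big\{\frac1\epsilon+\Lambda_k(\epsilon)\Big\},
$$
where a term with $\delta_j=0$ is zero. The quantity $\Lambda_k(\epsilon)$ will measure the decay of a mode with eigenvalue $1-\epsilon$, and $1/\epsilon$ will measure the rarity of such modes. Note that
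$$
\Lambda_k(\epsilon)\le\Lambda_k(t\epsilon)\le t\Lambda_k(\epsilon)\quad(t\ge1),\qquad \Psi_k\ge2\sqrt k. \tag{3.1}
$$

### 3.1. Preliminaries

We begin with a single mode.

**Lemma 3.1.** *Let $k\ge1$ and $\mu=1-\epsilon$. With absolute constants,*
$$
ck^{-2}e^{-C\Lambda_k(\epsilon)}\ \le\ q_k(\mu)^2+q_{k-1}(\mu)^2\ \le\ Ce^{-c\Lambda_k(\epsilon)} .
$$
*The upper bound holds for $0<\epsilon\le1$ and the lower bound for $0<\epsilon\le1/16$.*

*Proof.* Put $\xi_j=q_j(\mu)$, $\eta_j=\xi_j-\xi_{j-1}$, $d_j=1-\mu\alpha_j$, and $E_j=\epsilon\xi_j^2+\mu\eta_j^2$. Direct computation gives
$$
\eta_{j+1}=(1-d_j)\eta_j-\epsilon\xi_j,\qquad E_{j+1}=\mu\big(\epsilon\xi_j^2+\mu\alpha_j^2\eta_j^2\big). \tag{3.2}
$$
Thus $E_{j+1}\le\mu E_j$ and $\xi_j^2\le\mu^j$. Since $\Lambda_k\le2k$, this settles the case $\epsilon>1/16$.

Let $\epsilon\le1/16$. The sequence $d_j$ is nonincreasing, and $d_j\asymp\epsilon+\delta_j$. Hence $\min\{d_j,\epsilon/d_j\}\asymp\epsilon+\min\{\delta_j,\epsilon/\delta_j\}$. These terms are bounded, so we may replace $\Lambda_k$ by $A_k=\sum_{j=0}^{k-1}\min\{d_j,\epsilon/d_j\}$. We claim that
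$$
c\epsilon e^{-CA_k}\le E_k\le C\epsilon e^{-cA_k}. \tag{3.3}
$$
Let $k_0\in[1,\infty]$ be the first index with $d_{k_0}<2\sqrt\epsilon$.

*Overdamped steps, $j<k_0$.* The numbers $z_j=1-\xi_{j+1}/\xi_j$ satisfy
$$
z_j=\epsilon+(1-d_j)\frac{z_{j-1}}{1-z_{j-1}},\qquad z_{-1}=0 .
$$
By induction, $z_{j-1}\le z_j\le2\epsilon/d_j\le d_j/2$. The first inequality holds because the right side increases with $z_{j-1}$ and with $1-d_j$. The second follows from $(1-d_j)/(1-d_j/2)\le1-d_j/2$.

The recurrence also gives $\epsilon/d_j\le z_{j-1}+(z_j-z_{j-1})/d_j$. Summing, for $1\le k\le k_0$,
$$
A_k\le\sum_{j<k}z_j+\frac{z_{k-1}}{d_{k-1}}\le\sum_{j<k}z_j+\frac12 .
$$
Since $\xi_k=\prod_{j<k}(1-z_j)$, we get $e^{-4A_k}\le\xi_k\le e^{1/2-A_k}$. Moreover $z_{k-1}\le\sqrt\epsilon$, so $E_k\asymp\epsilon\xi_k^2$. This proves (3.3) for $k\le k_0$.

*Underdamped steps, $j\ge k_0$.* Here $\min\{d_j,\epsilon/d_j\}\asymp d_j\le1/2$. By (3.2), $E_{j+1}\ge(1-d_j)^2E_j$, which gives the lower bound in (3.3).

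For the upper bound, let $F_j=E_j+d_j\xi_j\eta_j/8$, so that $F_j\asymp E_j$. From (3.2) and $d_j|\xi_j\eta_j|\le2\eta_j^2+\epsilon\xi_j^2/2$, we have $E_{j+1}-E_j\le-\mu d_j\eta_j^2$ and
$$
\xi_{j+1}\eta_{j+1}-\xi_j\eta_j=\eta_{j+1}^2-d_j\xi_j\eta_j-\epsilon\xi_j^2\le4\eta_j^2-\tfrac14\epsilon\xi_j^2 .
$$
Therefore
$$
F_{j+1}-F_j\le\Big(-\frac{d_j}{32}+\frac{d_j-d_{j+1}}{\sqrt\epsilon}\Big)E_j .
$$
Since $\sum_{j\ge k_0}(d_j-d_{j+1})\le2\sqrt\epsilon$, iterating this proves (3.3).

The upper bound of the lemma follows from $\epsilon\xi_j^2\le E_j$. If $\epsilon k^2\ge1/2$, the lower bound follows from $E_k\le3(\xi_k^2+\xi_{k-1}^2)$. Otherwise, (3.2) gives $|\eta_j|\le j\epsilon$, and so $\xi_k\ge1-\epsilon k^2\ge1/2$. ∎

Let $(\mu_j,\phi_j)$ be orthonormal eigenpairs of $S$. For $g\in\mathbb R^n$, let $\nu_g$ be the measure that places mass $\langle g,\phi_j\rangle^2/n$ at $\mu_j$. If $g=\pm T(x^*-x_0)$, then for every polynomial $q$,
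$$
\frac1n\|q(P)(x_0-x^*)\|^2\asymp\int q^2\,d\nu_g . \tag{3.4}
$$
For one-sided $x_0$, we can choose the sign so that $g\in\mathcal G:=[\beta\kappa,1/\kappa]^n$.

We will twice use the following consequence of Chernoff's bound.

> **(P)** Fix at least $cn/\ell^2$ disjoint sets of at most $C\ell^2$ pixels, and prescribe a mask pattern on each. If $1\le\ell\le c'\sqrt{\log n}$, then with probability at least $1-e^{-\sqrt n}$, at least $ne^{-C'\ell^2}$ of the sets display their pattern.

Indeed, the sets are independent. For suitable $C'$ and $c'$, the expected count is at least $2ne^{-C'\ell^2}\ge8\sqrt n$.

**Lemma 3.2.** *With probability at least $1-C/n$, the following hold simultaneously for all $S$ as in Assumption 2.1.*

*(a) $\sum_j\exp(c/(1-\mu_j))\le Cn$.*

*(b) $\nu_g([1-\epsilon,1])\ge e^{-C/\epsilon}$ for all $g\in\mathcal G$ and $C/\log n\le\epsilon\le1$.*

*In particular, $1-\rho(P)\asymp1/\log n$.*

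*Proof.* For each integer $1\le\ell\le N$, fix a partition of $\Omega$ into rectangular cells with side lengths in $[\ell,2\ell)$.

(a) Call a cell bad if less than a fraction $p/2$ of it is observed. The number of bad cells has mean and variance at most $ne^{-p\ell^2/8}$. By Chebyshev's inequality, it exceeds $2ne^{-p\ell^2/32}$ with probability at most $e^{-p\ell^2/16}/n$. We exclude these events for all $\ell$, at a total cost of $C/n$.

On any cell, the Poincaré inequality gives $\sum(u_i-\bar u)^2\le C\ell^2\sum_{i\sim j}(u_i-u_j)^2$, where $\bar u$ is the mean and the sums are over the cell. On a cell that is not bad, we also have
$$
\tfrac p2\,|\text{cell}|\,\bar u^2\le2\sum_{i\in O}u_i^2+2\sum(u_i-\bar u)^2 .
$$
Hence $\|u\|^2\le C\ell^2\mathcal D_O(u)$ whenever $u$ vanishes on the bad cells. By (2.1) and the min-max principle,
$$
\#\{j:1-\mu_j<c_1/\ell^2\}\le8\ell^2ne^{-p\ell^2/32}.
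$$
For $\ell=N$, the right side is less than $1$. Grouping the eigenvalues according to the integer part of $\sqrt{c_1/(1-\mu_j)}$ gives (a).

(b) By (P), we may assume that for each $\ell\le c\sqrt{\log n}$, at least $ne^{-C\ell^2}$ cells contain no observed pixel. On each such cell, let $u_i$ be the distance from $i$ to the complement of the cell in $\mathbb Z^2$, divided by $\ell$. Set $u_i=0$ elsewhere.

By (2.1), the vector $\phi=(D+V)^{1/2}u$ satisfies $\phi^\top(I-S)\phi\le C\ell^{-2}\|\phi\|^2$. Also, $0\le\phi\le Cg$ entrywise. Take $t=\ell^4$, with $\ell$ larger than a constant. Nonnegativity of $S$ and Jensen's inequality give
$$
\int\mu^t\,d\nu_g=\frac{g^\top S^tg}{n}\ge\frac cn\,\phi^\top S^t\phi\ge\frac cn\|\phi\|^2\Big(1-\frac C{\ell^2}\Big)^t\ge e^{-C_0\ell^2}.
$$
The part of the integral with $\mu<1-C'/\ell^2$ is at most $Ce^{-C'\ell^2}$. For large $C'$, it follows that $\nu_g([1-C'/\ell^2,1])\ge\frac12e^{-C_0\ell^2}$. Now take $\ell=\lceil\sqrt{C'/\epsilon}\,\rceil$. ∎

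### 3.2. The rate for a general momentum

The event in the next theorem depends only on the mask. Thus the guide may be computed from the measurements in any way.

**Theorem 3.3.** *With probability at least $1-C/n$, the following holds for all $P$ satisfying Assumption 2.1, all nondecreasing $\{\alpha_k\}\subset[0,1]$, and all $k\ge1$. For every $x_0$,*
$$
\mathcal E_k\le C\,\|x_0-x^*\|_\infty^2\,e^{-c\Psi_k},
$$
*and for every one-sided $x_0$,*
$$
\mathcal E_k\ge e^{-C\Psi_k}.
$$

*Proof.* We work on the event of Lemma 3.2.

The matrix $G=q_k(S)^2+q_{k-1}(S)^2$ is positive semidefinite, so $|G_{ij}|\le(G_{ii}+G_{jj})/2$. It has at most $(4kR+1)^2$ nonzero entries per row. Hence $g^\top Gg\le Ck^2\|g\|_\infty^2\operatorname{tr}G$ for all $g$.

Put $\epsilon_j=1-\mu_j$. Since $\epsilon_j\ge c/\log n$, (3.1) gives $1/\epsilon_j+\Lambda_k(\epsilon_j)\ge c\Psi_k$. By Lemmas 3.1 and 3.2(a), for a small $c'>0$,
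$$
\operatorname{tr}G\le C\sum_je^{c'/\epsilon_j}\,e^{-c'(1/\epsilon_j+\Lambda_k(\epsilon_j))}\le Cne^{-c\Psi_k}.
$$
The factor $k^2$ is absorbed because $\Psi_k\ge2\sqrt k$. With (3.4), this proves the upper bound.

For the lower bound, let $\epsilon_*$ attain the minimum defining $\Psi_k$. Set $\epsilon=\min\{1/16,C\epsilon_*\}$, with $C\ge1$ as in Lemma 3.2(b). Then $\epsilon\asymp\epsilon_*$. Restricting the integrals in (3.4) to $[1-\epsilon,1]$ and using (3.1) and both lemmas, we obtain
$$
\mathcal E_k\ge ck^{-2}e^{-C\Lambda_k(\epsilon)}e^{-C/\epsilon}\ge e^{-C\Psi_k}.\qquad∎
$$

We next evaluate $\Psi_k$. For $t\ge1$, let
$$
\Phi(t)=\sqrt t+\frac t{\log n}\ \asymp\ \min_{1/\log n\le\epsilon\le1}\Big\{\frac1\epsilon+t\epsilon\Big\}.
$$

**Corollary 3.4.** *In (a) and (b), the implied constants depend on $C_*$.*

*(a) If $\sum_{j=1}^k\delta_j\le C_*\sqrt k$, then $\Psi_k\asymp\Phi(k)$.*

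*(b) If $\sum_{j=1}^k\delta_j\le C_*k\delta_k$ and $\delta_k>0$, then $\Psi_k\asymp\min\{k\delta_k+\Phi(k),\ \Phi(k/\delta_k)\}$.*

*(c) For the rule*
$$
\alpha_k=1-\max\big\{k^{-1/3},(\log n)^{-1/2}\big\}, \tag{3.5}
$$
*we have $\Psi_k\asymp k^{2/3}+k/\sqrt{\log n}$.*

*Proof.* Part (a) is immediate. In (b), monotonicity gives $\delta_k\le\delta_j\le2C_*\delta_k$ for $k/2\le j\le k$. Together with the hypothesis, this yields $\Lambda_k(\epsilon)\asymp k\epsilon+\min\{k\delta_k,k\epsilon/\delta_k\}$, and we minimize the two branches separately. The rule (3.5) satisfies the hypothesis of (b), and $\frac12\Phi(k)\le k\delta_k\le\Phi(k/\delta_k)$. Hence $\Psi_k\asymp k\delta_k$. ∎

### 3.3. Optimality among Krylov methods

By a *Krylov method* we mean any method for which $x_k-x^*=q(P)(x_0-x^*)$, where $q$ is a real polynomial with $\deg q\le k$ and $q(1)=1$. The polynomial may depend on the mask, the denoiser, and the data. This class includes adaptive momentum, restarts, Anderson acceleration, and conjugate gradients or GMRES applied to $(I-P)x=s$.

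Throughout this subsection, $K$ and $v$ are fixed before the mask is drawn. The following lemma will rule out gaps in the spectrum that such a method could use.

**Lemma 3.5.** *There are constants $\epsilon_0,C_2,c_2>0$ with the following property. Let $B$ be a translate of $Q_L$ whose $R$-neighborhood lies in $\Omega$, and let $C_2/L^2\le\epsilon\le\epsilon_0$. Then there are a set $Y\subset B$ and a nonnegative unit vector $\phi$ supported on $B$ such that*
$$
\|S\phi-(1-\epsilon)\phi\|\le Ce^{-c_2L}\qquad\text{whenever }O\cap B=Y .
$$

We need two propositions for the proof. Translate so that $B=Q_L$, and extend vectors on $B$ by zero to $\mathbb Z^2$. The constant $\epsilon_0\le1/2$ is chosen last, as small as required.

For $X\subset B$, let $H_X$ be the principal submatrix on $B$ of
$$
H=(1-\epsilon)(D+V)-K=(D-K)+(1-\epsilon)V-\epsilon D
$$
when $O\cap B=X$. Let $\lambda(X)$ be its least eigenvalue. Our aim is to make $\lambda(X)$ exponentially close to zero. As in (2.1),
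$$
u^\top H_Xu\ge c\,\mathcal D_X(u)-C\epsilon\|u\|^2. \tag{3.6}
$$
Put $w_y=(1-\epsilon)v_y$, and define the *influence* of a pixel $y\in B$ by
$$
J_X(y)=\lambda_{\min}\big(H_X+w_ye_ye_y^\top\big)-\lambda(X).
$$
If $y\notin X$, then $\lambda(X\cup\{y\})=\lambda(X)+J_X(y)$.

All these matrices are irreducible, have bounded norm, and have off-diagonal entries $-K_{ij}$. By the Perron–Frobenius theorem [10], each has a positive unit eigenvector $u$ for its least eigenvalue, which we call its *ground state*. The eigenvalue equation at $i$ gives
$$
u_j\le Cu_i\qquad\text{for }i\sim j\text{ in }B. \tag{3.7}
$$
Finally, let $X_r$ consist of the pixels of $B\setminus Q_r$ that lie in odd rows. This pattern leaves a square hole and all even rows unobserved.

**Proposition 3.6.** *Let $\psi$ and $u$ be the ground states of $H_X$ and $H_X+w_ye_ye_y^\top$.*

*(a) $w_yu_y\psi_y\le J_X(y)\le w_y\psi_y^2$.*

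*(b) There is a constant $C_1>1$ such that $J_X(y')\le C_1J_X(y)$ for $y'\sim y$ in $B$.*

*(c) If $\lambda(X)\le0$, then for every real function $\chi$ on $\mathbb Z^2$,*
$$
\mathcal D_X(\chi\psi)\le C\epsilon\|\chi\psi\|^2+C\sum_{i,j}K_{ij}\psi_i\psi_j(\chi_i-\chi_j)^2 .
$$

*(d) If $X\supset X_r$ and $0\le m\le r+1$, then every vector $a$ supported on $B$ satisfies*
$$
\sum_{i\notin Q_{r-m}}a_i^2\le C(m+1)^2\,\mathcal D_X(a).
$$

*Proof.* (a) The two eigenvalue equations give $J_X(y)\langle u,\psi\rangle=w_yu_y\psi_y$, and $\langle u,\psi\rangle\le1$. For the upper bound, use $\psi$ as a test vector.

(b) We have
$$
J_X(y)=u^\top(H_X-\lambda(X)I)u+w_yu_y^2, \tag{3.8}
$$
and both terms are nonnegative. Use $u$ as a test vector for $y'$ and apply (3.7).

(c) Combine (3.6) with the identity
$$
(\chi\psi)^\top(H_X-\lambda(X)I)(\chi\psi)=\frac12\sum_{i,j}K_{ij}\psi_i\psi_j(\chi_i-\chi_j)^2 .
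$$

(d) If $i\notin Q_{r+1}$, then $i$ or its upper neighbor lies in $X_r$ or outside $B$. Hence $\sum_{i\notin Q_{r+1}}a_i^2\le C\mathcal D_X(a)$. Join each $i\notin Q_{r-m}$ to a pixel outside $Q_{r+1}$ by an outward horizontal or vertical segment of length $m+1$. Each edge is used at most $2(m+1)$ times and each endpoint at most four times. Apply the Cauchy–Schwarz inequality along the segments and sum. ∎

We now construct a starting pattern with $\lambda\le0$ for which one more central pixel makes $\lambda$ positive by a definite margin. The proof uses two standard devices from elliptic theory, Agmon's weights and Moser's logarithmic estimate.

**Proposition 3.7.** *Under the hypotheses of Lemma 3.5, there are $r\asymp\epsilon^{-1/2}$ with $r\le L/3$ and a set $X$ with $X_r\subset X\subset X_{r-1}$ such that*
$$
\lambda(X)\le0\qquad\text{and}\qquad\lambda(X)+J_X(z)\ge\epsilon^2\quad\text{for all }|z|\le r/2 .
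$$

*Proof.* By (3.6) and Proposition 3.6(d) with $m=r+1$, we have $\lambda(X_r)>0$ if $(r+2)^2\le c/\epsilon$. The test vector $(r-|i|)_+$ shows that $\lambda(X_r)<0$ for $r=\lceil C\epsilon^{-1/2}\rceil$. This radius is at most $L/3$ if $C_2$ is large.

Starting from this radius, pass from each $X_r$ to $X_{r-1}$ one pixel at a time. We find $r\asymp\epsilon^{-1/2}$, a set $X$ with $X_r\subset X\subset X_{r-1}$, and a pixel $y$ with $|y|=r$ such that $\lambda(X)\le0<\lambda(X\cup\{y\})$. Let $\psi$ be the ground state of $H_X$. By Proposition 3.6(a), $|\lambda(X)|\le C\psi_y^2$.

*Step 1: the pixel $y$ has small influence.* Put $t_i=1+|i-y|$. For $m\ge1$, the ring $\{i:|i-y|=m\}$ is a cycle of length $8m$. Every such ring contains a pixel outside $Q_{r-1}$, and $y$ itself lies outside $Q_{r-1}$. Apply the Cauchy–Schwarz inequality around each ring, starting at that pixel, and then use Proposition 3.6(d). This gives
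$$
\sum_i\frac{a_i^2}{t_i^2}\le C\,\mathcal D_X(a) \tag{3.9}
$$
for all $a$ supported on $B$.

Take $\chi_i=t_i^{-\sigma}$ with $0<\sigma<1$. For $|i-j|\le R$, we have $(\chi_i-\chi_j)^2\le C\sigma^2\chi_i\chi_j/(t_it_j)$. By (3.9), the last term in Proposition 3.6(c) is at most $C\sigma^2\mathcal D_X(\chi\psi)$. Fix $\sigma$ so small that this term can be absorbed on the left. Splitting the norm according to whether $t_i\le t$, we get
$$
\mathcal D_X(\chi\psi)\le C\epsilon\|\chi\psi\|^2\le C\epsilon\big(t^2\mathcal D_X(\chi\psi)+t^{-2\sigma}\big).
$$
Choosing $t=c\epsilon^{-1/2}$ gives $\mathcal D_X(\chi\psi)\le C\epsilon^{1+\sigma}$. By (3.9) again,
$$
|\lambda(X)|\le C\psi_y^2\le C\epsilon^{1+\sigma}. \tag{3.10}
$$

*Step 2: central pixels have larger influence.* Let $|z|\le r/2$. We claim that
$$
J_X(z)\ge\epsilon\exp\big(-C\sqrt{\log(1/\epsilon)}\big). \tag{3.11}
$$
We may assume $J_X(z)\le\epsilon$. Let $u$ be the ground state of either $H_X$ or $H_X+w_ze_ze_z^\top$. Its eigenvalue lies in $[-C\epsilon,\epsilon]$, so $\mathcal D_X(u)\le C\epsilon$ by (3.6).

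Take $m=\lfloor c'r\rfloor$ with $c'\le1/2$ small, and put $Q'=Q_{r-m}$. Proposition 3.6(d) gives $\sum_{i\in Q'}u_i^2\ge1/2$. Hence $\max_{Q'}u\ge c/r$.

Since $X$ does not meet $Q_{r-1}$, the eigenvalue equation gives
$$
\sum_jK_{ij}\Big(\frac{u_j}{u_i}-1\Big)\le C\epsilon+C\,\mathbb 1_{i=z}\qquad(i\in Q_{r-1}).
$$
Multiply by $\chi_i^2$, where $\chi_i=\min\{1,(r-|i|)_+/m\}$, and sum over $i$. The right side sums to at most $C$. On the left, group the terms by pairs $\{i,j\}$ and put $t=\log(u_j/u_i)$. By (3.7), $|t|\le C$ for every pair that occurs, so
$$
\begin{aligned}
\chi_i^2(e^t-1)+\chi_j^2(e^{-t}-1)&=(\chi_i^2+\chi_j^2)(\cosh t-1)+(\chi_i^2-\chi_j^2)\sinh t\\
&\ge\tfrac14(\chi_i^2+\chi_j^2)t^2-C(\chi_i-\chi_j)^2 .
\end{aligned}
$$
As $\sum_{i,j}K_{ij}(\chi_i-\chi_j)^2\le Cr^2/m^2\le C$, we obtain
$$
\sum_{i\sim j\text{ in }Q'}(\log u_i-\log u_j)^2\le C .
$$

Join a given $i\in Q'$ to a uniformly random pixel of $Q'$ by a lattice path in $Q'$ that follows the straight segment. An edge at distance $d$ from $i$ is used with probability at most $C/(1+d)$. The squares of these probabilities sum to at most $C\log r$. By the Cauchy–Schwarz inequality, $\log u_i$ differs from its mean over $Q'$ by at most $C\sqrt{\log r}$.

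Thus $u_z\ge r^{-1}e^{-C\sqrt{\log r}}$ for both ground states, and Proposition 3.6(a) gives (3.11). For small $\epsilon_0$, (3.10) and (3.11) prove the proposition. ∎

*Proof of Lemma 3.5.* Take $r$ and $X$ from Proposition 3.7. Call $Y\subset B$ *feasible* if $Y\supset X$ and $\Delta(Y):=-\lambda(Y)\ge0$. The set $X$ is feasible. We record three facts about a feasible $Y$ and the ground state $\psi$ of $H_Y$.

First, since $H_Y\succeq H_X$,
$$
J_Y(z)\ge\Delta(Y)+\epsilon^2\qquad(|z|\le r/2). \tag{3.12}
$$
By rank-one interlacing, the second smallest eigenvalue of $H_Y$ is therefore at least $\epsilon^2$.

Second, for every $y\in B$,
$$
\psi_y^2\le C\epsilon^{-2}J_Y(y). \tag{3.13}
$$
To see this, write the ground state of $H_Y+w_ye_ye_y^\top$ as $u=a\psi+u^\perp$ with $u^\perp\perp\psi$. By (3.8), $J_Y(y)\ge\epsilon^2\|u^\perp\|^2+w_yu_y^2$. On the other hand, $\psi_y^2=(a^2+\|u^\perp\|^2)\psi_y^2\le2u_y^2+3\|u^\perp\|^2$.

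Third, apply Proposition 3.6(c) and (d) with $\chi_i=\exp(\sigma(|i|-r)_+)$, $0<\sigma<1$, and $m=0$. This gives
$$
\|\chi\psi\|^2\le1+C\mathcal D_Y(\chi\psi)\le1+C(\epsilon+\sigma^2)\|\chi\psi\|^2 .
$$
For small $\sigma$ and $\epsilon_0$, we get $\|\chi\psi\|^2\le2$. Hence
$$
\sum_{|i|\ge2L/3}\psi_i^2\le2e^{-cL}. \tag{3.14}
$$

Fix a constant $\tau>0$ with $(1-1/C_1)e^\tau<1$. Choose a feasible $Y$ that minimizes
$$
\Delta(Y)\,e^{\tau|Y|},
$$
and write $\Delta=\Delta(Y)$. We claim that $\Delta\le\max_{|y|=L}J_Y(y)$.

Suppose not. Consider an even row at height at most $r/2$ in absolute value, and walk from its center to its right end. The influence starts above $\Delta$ by (3.12) and ends below $\Delta$. By Proposition 3.6(b), the row contains a pixel $y$ with
$$
\Delta/C_1\le J_Y(y)\le\Delta .
$$
If $y\notin Y$, then $Y\cup\{y\}$ is feasible and $\Delta(Y\cup\{y\})\le(1-1/C_1)\Delta$, which contradicts minimality. Taking one such pixel from each of these rows, we obtain a set $Z\subset Y$ with $|Z|\asymp\epsilon^{-1/2}$.

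We now remove all of $Z$. Since $X$ lies in the odd rows, $Y'=Y\setminus Z$ is feasible. Write $H_{Y'}=H_Y-U$, where $U=\sum_{y\in Z}w_ye_ye_y^\top$, and put $\Delta'=\Delta(Y')\ge\Delta$. The matrix $H_{Y'}$ has no eigenvalue in $(-\Delta',\epsilon^2)$. As in Temple's inequality, it follows that
$$
\begin{aligned}
0&\le\big\langle(H_{Y'}+\Delta'I)\psi,\ (H_{Y'}-\epsilon^2I)\psi\big\rangle\\
&=-(\Delta'-\Delta)\big(\Delta+\epsilon^2+\psi^\top U\psi\big)+(\Delta+\epsilon^2)\,\psi^\top U\psi+\|U\psi\|^2 .
\end{aligned}
$$
Together with (3.13), this gives
$$
\Delta'-\Delta\le\psi^\top U\psi+\epsilon^{-2}\|U\psi\|^2\le C\epsilon^{-4}|Z|\,\Delta .
$$
So $\Delta'/\Delta$ is at most polynomial in $1/\epsilon$, whereas $e^{\tau|Z|}\ge\exp(c\epsilon^{-1/2})$. For small $\epsilon_0$, we get $\Delta'e^{\tau|Y'|}<\Delta e^{\tau|Y|}$. This contradicts minimality and proves the claim.

By the claim, Proposition 3.6(a), and (3.14), we have $\Delta\le Ce^{-cL}$. Let $O\cap B=Y$. On $B$, we have $H\psi=-\Delta\psi$. Outside $B$, we have $H\psi=-K\psi$, which involves only entries $\psi_j$ with $|j|>L-R\ge2L/3$. Thus $\|H\psi\|\le Ce^{-cL}$. Finally,
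$$
\big((1-\epsilon)I-S\big)(D+V)^{1/2}\psi=(D+V)^{-1/2}H\psi,
$$
so we can take $\phi$ to be the normalization of $(D+V)^{1/2}\psi$. ∎

We also use two classical inequalities [13]. Let $q$ be a polynomial of degree at most $k$, and let $\|q\|_{\mathcal I}$ be its maximum modulus on an interval $\mathcal I$.

- Markov's inequality states that $\|q'\|_{\mathcal I}\le2k^2\|q\|_{\mathcal I}/|\mathcal I|$.
- Chebyshev's extremal inequality states that, at distance $d$ from $\mathcal I$, we have $|q|\le\|q\|_{\mathcal I}\,T_k(1+2d/|\mathcal I|)$. Here $T_k$ is the Chebyshev polynomial, and this value of $T_k$ is at most $\exp(2k\sqrt{d/|\mathcal I|})$.

**Theorem 3.8.** *Let Assumption 2.1 hold, with $K$ and $v$ independent of the mask. With probability at least $1-C/n$, every Krylov method with a one-sided $x_0$ satisfies*
$$
\frac1n\|x_k-x^*\|^2\ \ge\ \exp\Big(-C\Big(k^{2/3}+\frac k{\sqrt{\log n}}\Big)\Big)\qquad\text{for all }1\le k\le e^{c\sqrt{\log n}} .
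$$

Some restriction on $k$ is necessary, since conjugate gradients terminates within $n$ steps.

*Proof.* Let $L_0\le L\le c_3\sqrt{\log n}$, with $L_0$ large and $c_3$ small. Set
$$
\mathcal I=[1-\epsilon_0,\ 1-C_2/L^2],\qquad h=e^{-c_2L/7},
$$
so that $|\mathcal I|\ge\epsilon_0/2$. A *window* is an interval $[\mu-h,\mu+h]\subset\mathcal I$ with $\mu\in h\mathbb Z$.

Place at least $cn/L^2$ disjoint boxes as in Lemma 3.5. For each window, prescribe on each box the pattern that the lemma gives for $\epsilon=1-\mu$. There are at most $n$ pairs $(L,\mu)$. By (P), with probability at least $1-C/n$, each pair has at least $ne^{-CL^2}$ boxes that display their pattern. We work on this event.

*Step 1: every window has mass at least $e^{-CL^2}$ under $\nu_g$, for all $g\in\mathcal G$.* Let $m=\lceil h^{-3}\rceil$ and $\omega(t)=(1-(t-\mu)^2)^m$. On $[0,1]$, we have $0\le\omega\le1$ and $|\omega(t)-1|\le m|t-\mu|$. Outside the window, $\omega\le e^{-1/h}$.

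Let $\phi$ be the vector of Lemma 3.5 for a box that displays its pattern. Then $\|\omega(S)\phi-\phi\|\le Cme^{-c_2L}$. This difference is supported on at most $C(L+m)^2\le Cm^2$ pixels, so its $\ell_1$ norm is at most $Cm^2e^{-c_2L}\le Ch$. Since $\phi\ge0$, we also have $\langle g,\phi\rangle\ge\beta\kappa$. Therefore
$$
\langle\omega(S)g,\phi\rangle\ge\beta\kappa-Ch\ge c .
$$
The vectors $\phi$ of different boxes are orthonormal. Bessel's inequality gives
$$
ce^{-CL^2}\le\frac1n\|\omega(S)g\|^2\le\nu_g([\mu-h,\mu+h])+Ce^{-2/h}.
$$
As $1/h$ grows exponentially in $L$, the last term is negligible for large $L_0$.

*Step 2: extrapolation to $1$.* Let $q$ be the polynomial of the method, and put $A^2=\int q^2\,d\nu_g$ with $g$ as in (3.4). By Step 1, each window contains a point where $|q|\le Ae^{CL^2}$. Every point of $\mathcal I$ lies within $3h$ of such a point. Suppose that
$$
24k^2h\le\epsilon_0 . \tag{3.15}
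$$
Then Markov's inequality gives $\|q\|_{\mathcal I}\le Ae^{CL^2}+\frac12\|q\|_{\mathcal I}$. The extremal inequality, with $d=C_2/L^2$, now gives
$$
1=q(1)\le2Ae^{CL^2}e^{Ck/L}.
$$
Choose $L=\min\{\lceil C_3k^{1/3}\rceil,\lfloor c_3\sqrt{\log n}\rfloor\}$ with $C_3\ge L_0$ large. Then (3.15) holds for all $k\le e^{c\sqrt{\log n}}$ with $c$ small, and $L^2+k/L\le C(k^{2/3}+k/\sqrt{\log n})$. The theorem follows from (3.4). ∎

**Corollary 3.9.** *Suppose PnP-FISTA or RED-APG is used with DSG-NLM and the momentum (3.5). Let the guide take values in $[0,1]$, let the observed values lie in $[\beta,1]$, and let $x_0=0$. With probability at least $1-C/n$,*
$$
\mathcal E_k\le C\exp\Big(-c\Big(k^{2/3}+\frac k{\sqrt{\log n}}\Big)\Big)\qquad\text{for all }k\ge1 .
$$
*If the guide is independent of the mask, then with the same probability, for every $k\le e^{c\sqrt{\log n}}$, the error after $\lceil Ck\rceil$ iterations is smaller than that of any Krylov method after $k$ iterations from the same $x_0$.*

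*Proof.* The first assertion follows from Propositions 2.2 and 2.3, Theorem 3.3, and Corollary 3.4(c). Multiplying $k$ by a factor $t\ge1$ multiplies the exponent by at least $t^{2/3}$. For a large constant $t$, the bound falls below the one in Theorem 3.8. ∎

### 3.4. Extension to nonsymmetric $W$

For the NLM denoiser $W=\bar D^{-1}\bar K$, the PnP-FISTA operator is
$$
P=\bar D^{-1}\bar KG,\qquad G=I-\operatorname{diag}(\gamma_i)M .
$$
Here $\gamma_i=\gamma$ for the standard algorithm, and $\gamma_i=\gamma/\bar D_{ii}$ for the scaled algorithm considered in [16].

**Corollary 3.10.** *For $0<\gamma<1$ and guides with values in $[0,1]$, Theorems 3.3 and 3.8 and Corollary 3.9 apply to both the standard and the scaled PnP-FISTA with the NLM denoiser.*

*Proof.* Take $K=\bar K$, $v_i=\bar D_{ii}\gamma_i/(1-\gamma_i)$, and $T=(\bar DG)^{1/2}$. Then $(D+V)^{-1}=G\bar D^{-1}$ and $T^{-1}ST=P$, so Assumption 2.1 holds. The proof of Proposition 2.3 also carries over, because $s=W(I-G)b$ and $(I-P)\mathbf 1=W(I-G)\mathbf 1$. ∎

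## 4. Comparison of momentum rules

Table 1 evaluates Corollary 3.4 for large images, namely for $k\le\log n$. It covers all the rules tested in [16]. We have shifted the index in the logarithmic rule so that $\alpha_1\ge0$.

| Momentum $\alpha_k$ | Order of $\Psi_k$ |
|---|---|
| $0$ (PnP-ISTA, RED-PG) | $k^{1/2}$ |
| $1-1/\log(k+2)$ | $(k\log(k+2))^{1/2}$ |
| $1-k^{-a}$, $\ 0<a<1/3$ | $k^{(1+a)/2}$ |
| $1-k^{-1/3}$ | $k^{2/3}$ |
| $1-k^{-a}$, $\ 1/3<a<1/2$ | $k^{1-a}$ |
| $1-k^{-a}$, $\ a\ge1/2$ | $k^{1/2}$ |
| Beck–Teboulle [3], Chambolle–Dossal [5], $1-2^{-k}$ | $k^{1/2}$ |

*Table 1. The per-pixel error from a one-sided initialization is $\exp(-\Theta(\Psi_k))$.*

The rules in the last row are nondecreasing and have $\delta_k=O(1/k)$. By Corollary 3.4(a), they satisfy $\Psi_k\asymp\sqrt k+k/\log n$ for all $k$ and $n$, exactly as with no momentum. To reach a small per-pixel error $\varepsilon\ge1/n$, they need $\Theta(\log^2(1/\varepsilon))$ iterations. The rule $1-k^{-1/3}$ needs $\Theta(\log^{3/2}(1/\varepsilon))$ iterations, and it uses no knowledge of $p$, $n$, or the denoiser.

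## 5. Conclusion

For random inpainting with kernel denoisers, we determined how the error of PnP-FISTA and RED-APG depends on the momentum. The usual FISTA rules give no gain in order over the unaccelerated algorithms. The rule $1-k^{-1/3}$, capped as in (3.5), matches the best Krylov method up to a constant factor in the iteration count, over the range of $k$ in Theorem 3.8.

These results concern orders of magnitude, and we have not tested them numerically. The constants deteriorate as the smallest weight $\kappa$ between neighboring pixels tends to zero. The lower bounds assume a one-sided initialization and do not cover multigrid or other preconditioners. Theorem 3.8 also requires a guide that is independent of the mask, and we do not know whether it extends to guides obtained by median filtering the data. Another open direction is random sampling combined with blur, where even stability is delicate for nonsymmetric denoisers [4].
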